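\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wh}{\widehat}

\title{A short proof of the asymptotic normality of the Laplacian quasi-maximum likelihood estimator of affine causal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the limit theorems of Bardet, Boularouk and Djaballah for the Laplacian Quasi-Maximum Likelihood Estimator (QMLE) of affine causal processes. The convexity lemma, applied at the random scale of the estimation error, yields the rate and the limit law together, under a second moment and without bracketing or a functional limit theorem. Asymptotic normality was stated for Lipschitz coefficients of order $j^{-\ell}$ with $\ell>1$. We show that this statement is false for $1<\ell\le3/2$ and prove it for $\ell>3/2$. For every $\ell>1$ we obtain a linear representation containing the missing bias term.
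\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the asymptotic theory of the Laplacian QMLE developed in \cite{BBD}. The data $X_1,\dots,X_n$ come from a stationary solution of
\begin{equation}\label{model}
X_t=M_{\theta_0}(X_{t-1},X_{t-2},\dots)\,\zeta_t+f_{\theta_0}(X_{t-1},X_{t-2},\dots),\qquad t\in\Z,
\end{equation}
where
\begin{itemize}
\item the parameter $\theta_0$ is an unknown point of $\Theta\subset\R^d$;
\item the $\zeta_t$ are independent, with a common symmetric distribution function $G$, and $\E|\zeta_0|=1$;
\item the location $f_\theta$ and the scale $M_\theta>0$ are known measurable functions.
\end{itemize}
This class contains the ARMA, GARCH and ARMA-GARCH models. Its Gaussian QMLE was studied in \cite{BW}, where asymptotic normality needs four moments. Least absolute deviations and Laplacian estimators need fewer: see \cite{DD} for ARMA, \cite{BH} for GARCH and \cite{ZL} for ARMA-GARCH processes. The main result of \cite{BBD}, its Theorem 3.3, treats the whole class with two moments. (We refer throughout to the arXiv version of \cite{BBD}.)

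The Laplacian contrast is neither smooth nor convex in $\theta$. Its behavior at distance $n^{-1/2}$ from $\theta_0$ is fairly easy to find. The difficulty is to show that the global optimizer lies that close, which requires a quadratic expansion at all larger scales. Our argument is as follows. Up to a term handled by the ergodic theorem, the contrast is convex. Along a fixed direction, the fluctuation of this convex part is bounded at all scales simultaneously by one weighted integral, whose expectation tends to zero. We may therefore rescale by the estimation error itself, and convexity then takes care of the direction.

One correction is unavoidable. Theorem 3.3 of \cite{BBD} allows Lipschitz coefficients of order $j^{-\ell}$ for any $\ell>1$, but replacing the unobserved past by constants can bias the estimator by $n^{1-\ell}$. The statement therefore fails for $1<\ell\le3/2$. We prove a linear representation with an explicit bias for all $\ell>1$, and deduce the announced limit law whenever that bias is negligible, in particular for all $\ell>3/2$. We also make precise the identifiability condition that the proof in \cite{BBD} uses.

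Section \ref{Def} fixes the notation and the assumptions. Section \ref{Main} contains the theorems, a comparison with earlier proofs and three examples. The proofs are in Section \ref{Proofs}.

\section{Definitions and assumptions}\label{Def}

\subsection{The estimator}

Fix a sequence $u$ with finitely many non-zero terms. For $K=f$ or $K=M$, put
\[
K^t_\theta=K_\theta(X_{t-1},X_{t-2},\dots),\qquad \wh K^t_\theta=K_\theta(X_{t-1},\dots,X_1,u).
\]
A Laplacian QMLE $\wh\theta_n$ is any measurable maximizer over $\Theta$ of
\[
\wh L_n(\theta)=-\sum_{t=1}^n\wh q_t(\theta),\qquad
\wh q_t(\theta)=\log\wh M^t_\theta+\frac{|X_t-\wh f^t_\theta|}{\wh M^t_\theta}.
\]
We write $q_t(\theta)$ for the same expression without hats. Euclidean and operator norms are denoted by $|\cdot|$, their supremum over $\Theta$ by $\|\cdot\|_\Theta$, and the $L^2$ norm by $\|\cdot\|_2$.

\subsection{Lipschitz conditions and stationarity}

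\noindent{\bf Assumption (A$_k$).} For $K=f$ and $K=M$, the maps $\theta\mapsto K_\theta(x)$ are of class $\mathcal C^k$ on $\Theta$, $\|\partial^k_\theta K_\theta(0)\|_\Theta<\infty$, and
\[
\|\partial_\theta^kK_\theta(x)-\partial_\theta^kK_\theta(y)\|_\Theta\le\sum_{j\ge1}\alpha_j^{(k)}(K,\Theta)\,|x_j-y_j|,
\qquad \sum_{j\ge1}\alpha_j^{(k)}(K,\Theta)<\infty .
\]
For $r\ge1$ such that $\E|\zeta_0|^r<\infty$, let $\Theta(r)$ be the set of $\theta$ with
\[
\sum_{j\ge1}\alpha_j^{(0)}(f,\{\theta\})+(\E|\zeta_0|^r)^{1/r}\sum_{j\ge1}\alpha_j^{(0)}(M,\{\theta\})<1 .
\]
If $\theta_0\in\Theta(r)$, then by \cite{DW} equation \eqref{model} has a stationary solution of the form $X_t=\varphi(\zeta_t,\zeta_{t-1},\dots)$, with $\E|X_0|^r<\infty$. From now on $X$ is this solution. We set $\F_t=\sigma(\zeta_s,\ s\le t)$ and $\E_{t}=\E[\,\cdot\mid\F_t]$.

\subsection{Conditions for the convergence of the estimator}

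Let $\mu=\operatorname{ess\,inf}|\zeta_0|$, so that $[-\mu,\mu]$ is the set of medians of $\zeta_0$.
\begin{itemize}
\item {\bf C1} (Compactness). The set $\Theta$ is compact.
\item {\bf C2} (Lower bound). $M_\theta(x)\ge\underline M>0$ for all $\theta\in\Theta$ and all $x$.
\item {\bf C3} (Identifiability). If $\theta\in\Theta$ satisfies $M^0_\theta=M^0_{\theta_0}$ and $|f^0_\theta-f^0_{\theta_0}|\le\mu M^0_{\theta_0}$ a.s., then $\theta=\theta_0$.
\end{itemize}
When $\mu=0$, for instance when $G'(0)>0$, C3 is the usual condition of \cite{BW}. In \cite{BBD} identifiability is phrased as an equality of functions. The proof there applies it almost surely along the process, and also uses $\E|\zeta_0-y|>1$ for $y\ne0$, which means $\mu=0$. Thus C3 covers the cases treated by that proof. We shall see that C3 holds exactly when $\theta_0$ is the only minimizer of $\E q_0$.

\section{Limit theorems for the estimator}\label{Main}

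\subsection{Consistency and asymptotic normality}

The first result is Theorem 3.1 of \cite{BBD}, with its condition on the decay of the coefficients removed.

\begin{theorem}\label{SC}
Let $\theta_0\in\Theta\cap\Theta(r)$ with $r\ge1$. Under C1--C3 and (A$_0$), $\wh\theta_n\to\theta_0$ almost surely.
\end{theorem}

For the second result, let $\sgn z=1-2\cdot\1_{z\le0}$ and define, with derivatives taken at $\theta_0$,
\[
U_t=\frac{\partial_\theta M^t_{\theta_0}}{M^t_{\theta_0}},\qquad
V_t=\frac{\partial_\theta f^t_{\theta_0}}{M^t_{\theta_0}},\qquad
\xi_t=(|\zeta_t|-1)U_t+\sgn(\zeta_t)V_t ,
\]
together with $\Gamma_M=\E[U_0U_0']$ and $\Gamma_F=\E[V_0V_0']$. Define $\wh U_t,\wh V_t,\wh\xi_t$ in the same way from $\wh f^t$, $\wh M^t$ and the residual $\wh\zeta_t=(X_t-\wh f^t_{\theta_0})/\wh M^t_{\theta_0}$. The truncation error and the bias it causes are
\[
\eta_t=|\wh f^t_{\theta_0}-f^t_{\theta_0}|+|\wh M^t_{\theta_0}-M^t_{\theta_0}|,
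\qquad b_n=\frac1{\sqrt n}\sum_{t=1}^n\E_{t-1}\wh\xi_t .
\]

\begin{theorem}\label{AN}
Let $\theta_0\in\Theta(r)$, $r\ge2$, be an interior point of $\Theta$. Assume C1--C3, (A$_0$), (A$_1$), (A$_2$) and
\begin{equation}\label{decay}
\alpha_j^{(0)}(f,\Theta)+\alpha_j^{(0)}(M,\Theta)=O(j^{-\ell})\quad\text{for some }\ell>1 .
\end{equation}
Assume that $G$ has a continuous derivative $g$ near $0$ and that $J=\Gamma_M+2g(0)\Gamma_F$ is invertible. Then
\begin{equation}\label{rep}
\sqrt n\,(\wh\theta_n-\theta_0)=J^{-1}\Big(\frac1{\sqrt n}\sum_{t=1}^n\xi_t+b_n\Big)+o_P(1+|b_n|),
\end{equation}
where
\begin{equation}\label{bias}
b_n=O_P\Big(\frac1{\sqrt n}\Big(1+\sum_{t=1}^n\|\eta_t\|_2\Big)\Big),\qquad \|\eta_t\|_2=O(t^{1-\ell}).
\end{equation}
Whenever $b_n\to0$ in probability, and in particular whenever $\ell>3/2$,
\begin{equation}\label{clt}
\sqrt n\,(\wh\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }
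\mathcal N_d\Big(0,\ J^{-1}\big((\sigma_\zeta^2-1)\Gamma_M+\Gamma_F\big)J^{-1}\Big),\qquad \sigma_\zeta^2=\E\zeta_0^2 .
\end{equation}
\end{theorem}

The matrix $J$ is invertible if $\Gamma_M$ is positive definite, or if $\Gamma_F$ is positive definite and $g(0)>0$. Without invertibility \eqref{clt} has no meaning. As in \cite{BBD}, the coefficients $\alpha_j^{(1)}$ and $\alpha_j^{(2)}$ are only required to be summable, and no regularity of $G$ is required away from $0$. Condition C3 serves only to ensure consistency.

\subsection{Comments on the proof}

Three lines of earlier work are close to ours.
\begin{itemize}
\item The proof in \cite{BBD} extends a limit theorem of \cite{DD} and then invokes weak convergence of the rescaled contrast in a space of continuous functions. Such convergence on compact sets does not by itself make $\sqrt n(\wh\theta_n-\theta_0)$ tight. Moreover, part 2/ of that proof uses $n^{-1}\sum_{t\le n}\|\wh q_t-q_t\|_\Theta\to0$ as if the factor $n^{-1}$ were absent. This is where the bias is lost. We use no result of \cite{BBD}.

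\item The closest argument for the global optimizer is that of Zhu and Ling \cite{ZL}, for ARMA-GARCH models. Like them, we isolate the singular part of the contrast by Knight's identity \cite{K}, and we finish by comparing the estimator with the maximizer of a quadratic, as in \cite{P85}. Their key lemma rests on the bracketing method of \cite{P85}. It assumes a bounded continuous density and, for the unweighted estimator, a third moment. Part 2/ of our proof replaces it by one variance bound. For nonlinear least absolute deviations in a diffusion-type model with jumps, Kulyk and Masuda \cite{KM} proceed differently, by successive improvements of the rate.

\item For convex contrasts, the convexity lemma gives very short proofs \cite{AG,P91,HP}. It is normally applied at the scale $n^{-1/2}$. This is not enough here, since it guarantees only linear growth beyond that scale, while our non-convex part is quadratic. What we add is its application at a random scale, made possible by the elementary inequality \eqref{ray}.
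\end{itemize}
The truncation of the past is handled by a form of Maker's ergodic theorem \cite{M}, and consistency follows from Wald's covering argument \cite{W}.

\subsection{Examples}

{\bf 1/ AR($\infty$) with an intercept: the exponent $3/2$ is sharp.} Let $1<\ell\le3/2$, and let $\phi_j$ be proportional to $j^{-\ell}$ with $\sum_{j\ge1}\phi_j=1/2$. Take $\zeta_0$ uniform on $[-2,2]$ and
\[
M_\theta=1,\qquad f_\theta(x)=\theta+\sum_{j\ge1}\phi_jx_j,\qquad\Theta=[2,4],\qquad\theta_0=3,\qquad u=0 .
\]
All the hypotheses of Theorem \ref{AN}, and of Theorem 3.3 in \cite{BBD}, hold, with $\Gamma_F=1$ and $g(0)=1/4$. We have $X_t=\sum_{k\ge0}\psi_k(3+\zeta_{t-k})$ with $\psi_k\ge0$ and $\sum_k\psi_k=2$, so $X_t\ge2$. Hence, for some $c\in(0,1]$ and all $t\le n$,
\[
X_t-\wh f^t_\theta=\zeta_t+\Delta_t-(\theta-\theta_0),\qquad \Delta_t=\sum_{j\ge t}\phi_jX_{t-j}\ge c\,n^{1-\ell}.
\]
For odd $n$, $\wh\theta_n-\theta_0$ is the median of $(\zeta_t+\Delta_t)_{t\le n}$, projected on $[-1,1]$. The median of $(\zeta_t)_{t\le n}$ is nonnegative with probability $1/2$. Therefore
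\[
\mathrm P\big(\sqrt n(\wh\theta_n-\theta_0)\ge c\,n^{3/2-\ell}\big)\ge\tfrac12 ,
\]
which excludes every centered Gaussian limit.

\medskip
\noindent{\bf 2/ Centered AR($\infty$): every $\ell>1$ is allowed.} In Theorem \ref{AN}, let $f_\theta(x)=\sum_j\phi_j(\theta)x_j$ and let $M_\theta$ be free of $x$. Then $X$ is centered and has a bounded spectral density, so
\[
\|\eta_t\|_2\le C\Big(\sum_{j\ge t}\phi_j(\theta_0)^2\Big)^{1/2}+O(t^{-\ell})=O(t^{1/2-\ell}).
\]
By \eqref{bias}, $b_n\to0$ in probability, and \eqref{clt} holds.

\medskip
\noindent{\bf 3/ Noise with several medians: C3 must involve $\mu$.} Take $\zeta_0=\pm1$, $\Theta=[-2,2]$, $\theta_0=1$, $M_\theta=1+\theta^2$ and $f_\theta=\theta/2$. Then $\theta\mapsto f_\theta$ is injective, $g(0)=0$ and $J=\Gamma_M=1$. However,
\[
-\wh L_n(\theta)=n\log(1+\theta^2)+\frac{2n-\frac12(\theta-1)\sum_{t\le n}\zeta_t}{1+\theta^2}.
\]
Comparing $\theta$ with $-\theta$ shows that $\wh\theta_n\le0$ whenever $\sum_{t\le n}\zeta_t<0$. The estimator is thus inconsistent.

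\section{Proofs}\label{Proofs}

Besides the ergodic theorem, the only limit theorem we import is that of \cite{B}: if $(\xi_t)$ is a stationary ergodic square integrable martingale difference sequence, then $n^{-1/2}\sum_{t\le n}\xi_t$ converges in law to $\mathcal N(0,\E[\xi_0\xi_0'])$. The letter $C$ denotes non-random constants.

Every quantity with a hat has a version with \emph{memory $m$}, obtained by using $K_\theta(X_{t-1},\dots,X_{t-m},u)$ for $\wh K^t_\theta$. For fixed $m$ this version is stationary in $t$. We keep the same symbol for it, with the following convention. Bounds hold for all $m$, limits as $m\to\infty$ are taken at fixed $t$, and $m=t-1$ in every sum over $t$.

Take $p=0$ for Theorem \ref{SC} and $p=2$ for Theorem \ref{AN}. Put
\[
a_j=\sum_{k\le p}\big(\alpha_j^{(k)}(f,\Theta)+\alpha_j^{(k)}(M,\Theta)\big),\qquad
D_t=c_0+\sum_{j\ge1}a_j(|X_{t-j}|+\bar u),
\]
where $\bar u=\max_j|u_j|$ and $c_0\ge1$ bounds all the $\|\partial_\theta^kK_\theta(0)\|_\Theta$, $k\le p$. The sequence $(D_t)$ is stationary, and $D_t$ is $\F_{t-1}$-measurable and belongs to $L^r$. For $k\le p$, (A$_k$) gives
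\begin{equation}\label{env}
\|\partial_\theta^kK^t_\theta\|_\Theta\le D_t,\qquad\|\partial_\theta^k\wh K^t_\theta\|_\Theta\le D_t,\qquad
\|\partial_\theta^k\wh K^t_\theta-\partial_\theta^kK^t_\theta\|_\Theta\xrightarrow[m\to\infty]{a.s.}0 ,
\end{equation}
the last norm being at most $\sum_{j>m}a_j(|X_{t-j}|+\bar u)$.

We first recall two classical facts, with their proofs.

\begin{lemma}\label{erg}
Let $B$ be a subset of a Euclidean space whose closure contains $0$. For $m\ge0$ and $h\in B$, let $\Phi^m_t(h)=\Phi^m(h;\zeta_t,\zeta_{t-1},\dots)$ be measurable, and continuous in $h$. Suppose that $\E\sup_{m,h}|\Phi_0^m(h)|<\infty$, and that a.s.\ $\Phi^m_t(h)\to\Phi_t$ as $(m,h)\to(\infty,0)$. Then for each $\varepsilon>0$ there is a non-random $\delta>0$ such that
\[
\limsup_{n\to\infty}\ \sup_{h\in B,\,|h|\le\delta}\Big|\frac1n\sum_{t=1}^n\Phi^{t-1}_t(h)-\E\Phi_0\Big|\le\varepsilon\quad\text{a.s.}
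\]
In particular, the average at any random $h_n=o_P(1)$ in $B$ tends to $\E\Phi_0$ in probability.
\end{lemma}

\begin{proof}
Let $\omega_t=\sup\{|\Phi^m_t(h)-\Phi_t|:m\ge1/\delta,\ |h|\le\delta\}$. By dominated convergence, $\E\omega_0\le\varepsilon$ for small $\delta$. Discard the finitely many terms with $t-1<1/\delta$ and apply the ergodic theorem to $(\Phi_t)$ and $(\omega_t)$.
\end{proof}

\begin{lemma}[Convexity lemma]\label{conv}
If random convex functions $\Psi_n$ on $\R^d$ converge in probability at each point to a non-random continuous function $\Psi$, then $\sup_{|w|\le1}|\Psi_n(w)-\Psi(w)|\to0$ in probability.
\end{lemma}

\begin{proof}
Cover the ball by finitely many cubes on which $\Psi$ oscillates by at most $\varepsilon$. On a cube with center $c$, let $m_n$ be the largest value of $\Psi_n$ at a vertex. For $w$ in the cube, convexity gives
\[
m_n\ge\Psi_n(w)\ge2\Psi_n(c)-\Psi_n(2c-w)\ge2\Psi_n(c)-m_n .
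\]
So the supremum is at most $2\varepsilon+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{SC}]
Both $|q_t(\theta)|$ and $|\wh q_t(\theta)|$ are bounded by the integrable variable $C(D_t+|X_t|)$. Put $a=M^0_{\theta_0}/M^0_\theta$ and $y=(f^0_\theta-f^0_{\theta_0})/M^0_{\theta_0}$. Since $\zeta_0$ is symmetric and independent of $(a,y)$, and $|z-y|+|z+y|=2|z|+2(|y|-|z|)_+$,
\[
\E q_0(\theta)-\E q_0(\theta_0)=\E\big[a-1-\log a\big]+\E\big[a\,(|y|-|\zeta_0|)_+\big].
\]
Both terms are nonnegative, and they both vanish exactly when $a=1$ and $|y|\le\mu$ a.s. By C3, $\theta_0$ is the only minimizer of $\E q_0$.

Apply Lemma \ref{erg} to $h\mapsto\wh q_t(\theta+h)$, at $\theta_0$ and at a point $\theta\ne\theta_0$. It shows that $\theta$ has a non-random neighborhood on which, almost surely for $n$ large, $\wh L_n<\wh L_n(\theta_0)$. Finitely many such neighborhoods cover the compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$, so $\wh\theta_n$ eventually avoids it.
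\end{proof}

\begin{proof}[Proof of Theorem \ref{AN}]
Put $S_n=n^{-1/2}\sum_{t\le n}\wh\xi_t$ and $W_n(v)=\wh L_n(\theta_0+v/\sqrt n)-\wh L_n(\theta_0)$. We shall prove \eqref{bias} and the two relations
\begin{align}
W_n(v_n)&=v_n'S_n-\tfrac12v_n'Jv_n+o_P(1+|v_n|^2)\quad\text{for every random }v_n=o_P(\sqrt n),\label{quad}\\
S_n&=\frac1{\sqrt n}\sum_{t=1}^n\xi_t+b_n+o_P(1).\label{score}
\end{align}
Parts 1/ and 2/ give \eqref{quad}, part 3/ gives \eqref{score} and \eqref{bias}, and part 4/ concludes.

We begin with a reduction. For $m=t-1$, \eqref{decay} yields
\[
\eta_t\le C\sum_{i\ge0}(t+i)^{-\ell}(1+|X_{-i}|).
\]
Hence $\|\eta_t\|_2=O(t^{1-\ell})$, and $\eta_t\to0$ a.s.\ by dominated convergence of the series. Fix $\kappa\in(0,1/2]$ such that $G$ is $\mathcal C^1$ on $[-3\kappa,3\kappa]$. For each $t$ and $m$, replace the functions $(\wh f^t,\wh M^t)$ by $(f^t,M^t)$ on the event $\{\eta_t>\kappa\underline M\}$. This preserves \eqref{env}, $\F_{t-1}$-measurability and stationarity at fixed $m$, and it can only decrease $\eta_t$.

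In the sums, almost surely only finitely many terms are altered, and the functions $q_t,\wh q_t$ are Lipschitz near $\theta_0$. So $S_n$ and $b_n$ change by at most $A/\sqrt n$, and $W_n(v)$ by at most $A|v|/\sqrt n$ for small $v/\sqrt n$, where $A$ is a finite random variable. None of \eqref{bias}, \eqref{quad}, \eqref{score} is affected, and we make this replacement in parts 1/ to 3/.

With $e_t=(\wh f^t_{\theta_0}-f^t_{\theta_0})/M^t_{\theta_0}$ and $\lambda_t=\wh M^t_{\theta_0}/M^t_{\theta_0}$, we now have
\begin{equation}\label{res}
\wh\zeta_t=\frac{\zeta_t-e_t}{\lambda_t},\qquad|e_t|+|\lambda_t-1|\le\min(\kappa,\eta_t/\underline M),\qquad|\wh\zeta_t|\le2|\zeta_t|+1 .
\end{equation}
Given $\F_{t-1}$, the distribution function of $\wh\zeta_t$ is $G_t(y)=G(e_t+\lambda_ty)$. By the mean value theorem for $|y|\le\kappa$, and trivially for $|y|>\kappa$,
\begin{equation}\label{cdf}
|G_t(y)-G_t(0)|\le C\min(1,|y|),\qquad\text{and}\qquad
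\frac{G_t(y)-G_t(0)}{y}\xrightarrow[(m,y)\to(\infty,0)]{a.s.}g(0).
\end{equation}
Finally, Knight's identity, checked by differentiating in $y$, reads
\[
R(z,y):=|z-y|-|z|+y\sgn z=2\int_0^y(\1_{z\le s}-\1_{z\le0})\,ds .
\]
The function $R$ is convex in $y$.

\medskip
\noindent{\bf 1/ The smooth part.} For $h$ in a ball centered at $0$ whose translate by $\theta_0$ lies inside $\Theta$, define $\rho_t(h)$ by
\begin{equation}\label{split}
\wh q_t(\theta_0+h)-\wh q_t(\theta_0)=-h'\wh\xi_t+R(\wh\zeta_t,h'\wh V_t)+\rho_t(h).
\end{equation}
We show that, for every random $h_n=o_P(1)$,
\begin{equation}\label{smooth}
\sum_{t=1}^n\rho_t(h_n)=\frac n2\,h_n'\Gamma_Mh_n+o_P(n|h_n|^2).
\end{equation}

First we dominate $\rho_t$. Write $z=\wh\zeta_t$ and
\[
x=\frac{\wh M^t_{\theta_0+h}-\wh M^t_{\theta_0}}{\wh M^t_{\theta_0}},\qquad
y=\frac{\wh f^t_{\theta_0+h}-\wh f^t_{\theta_0}}{\wh M^t_{\theta_0}}.
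\]
By C2 and \eqref{env}, $|x|$, $|y|$ and $|x|/(1+x)$ are at most $CD_t|h|$, while $|x-h'\wh U_t|$ and $|y-h'\wh V_t|$ are at most $CD_t|h|^2$. The left side of \eqref{split} is $\log(1+x)+|z-y|/(1+x)-|z|$, which equals
\[
\Big\{|z-y|-|z|+(1-|z|)x\Big\}+\Big\{\log(1+x)-x+\frac{x}{1+x}\big(|z|x+|z|-|z-y|\big)\Big\}.
\]
Substituting $(h'\wh U_t,h'\wh V_t)$ for $(x,y)$ turns the first brace into $-h'\wh\xi_t+R(z,h'\wh V_t)$, at a cost of $C(1+|z|)D_t|h|^2$. Since $|\log(1+x)-x|\le x^2/(1+x)$, the second brace is at most $\frac{|x|}{1+x}\big((1+|z|)|x|+|y|\big)$ in absolute value. Hence
\begin{equation}\label{dom}
|\rho_t(h)|\le C(1+|\zeta_t|)D_t^2\,|h|^2 .
\end{equation}
The factor of $|h|^2$ is integrable, because $\zeta_t$ and $D_t$ are independent.

Next we find the limit. Almost surely $\zeta_t\ne0$. So for $m$ large and $h$ small, $X_t-\wh f^t_{\theta_0+h}$ and $\wh\zeta_t-h'\wh V_t$ have the sign of $\zeta_t$. In this range the term $R$ in \eqref{split} vanishes, and $\wh q_t$ coincides with the $\mathcal C^2$ function $\log\wh M^t_\theta+\sgn(\zeta_t)(X_t-\wh f^t_\theta)/\wh M^t_\theta$. Its gradient at $\theta_0$ is $-\wh\xi_t$. By \eqref{env}, as $(m,h)\to(\infty,0)$ its Hessian at $\theta_0+h$ tends to
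\[
H_t=(2|\zeta_t|-1)U_tU_t'+(1-|\zeta_t|)\frac{\partial^2_\theta M^t_{\theta_0}}{M^t_{\theta_0}}
+\sgn(\zeta_t)\Big(U_tV_t'+V_tU_t'-\frac{\partial^2_\theta f^t_{\theta_0}}{M^t_{\theta_0}}\Big).
\]
Here $|H_t|\le C(1+|\zeta_t|)D_t^2$ and $\E H_t=\Gamma_M$. By Taylor's formula and \eqref{dom}, Lemma \ref{erg} applies to $|h|^{-2}\big(\rho_t(h)-\frac12h'H_th\big)$, $h\neq0$, with limit $0$. Together with the ergodic theorem for $(H_t)$, this proves \eqref{smooth}.

\medskip
\noindent{\bf 2/ The convex part.} Let $\Lambda_n(h)=\sum_{t\le n}R(\wh\zeta_t,h'\wh V_t)$. We show that, for every random $h_n=o_P(1)$,
\begin{equation}\label{kink}
\Lambda_n(h_n)=n\,g(0)\,h_n'\Gamma_Fh_n+o_P(1+n|h_n|^2).
\end{equation}
Take the random scale $\delta_n=|h_n|+n^{-1/2}$. The functions $w\mapsto\Lambda_n(\delta_nw)/(n\delta_n^2)$ are convex. It is enough to prove that they tend in probability to $g(0)\,w'\Gamma_Fw$ for each fixed $w$. Indeed, Lemma \ref{conv} then allows us to take $w=h_n/\delta_n$.

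Fix $w$ and put $Y_t=w'\wh V_t$, so that $|Y_t|\le CD_t$. By Knight's identity,
\[
\Lambda_n(\delta_nw)=\sum_{t=1}^n\int_0^{\delta_n}k_t(s)\,ds,\qquad
k_t(s)=2Y_t\big(\1_{\wh\zeta_t\le sY_t}-\1_{\wh\zeta_t\le0}\big).
\]
Let $\bar k_t(s)=\E_{t-1}k_t(s)=2Y_t\big(G_t(sY_t)-G_t(0)\big)$. By \eqref{cdf}, $\delta^{-2}\int_0^\delta\bar k_t(s)\,ds$ is bounded by $CD_t^2$ and tends to $g(0)(w'V_t)^2$ as $(m,\delta)\to(\infty,0)$. Lemma \ref{erg} gives
\[
\frac1{n\delta_n^2}\sum_{t=1}^n\int_0^{\delta_n}\bar k_t(s)\,ds\xrightarrow{\ P\ }g(0)\,w'\Gamma_Fw .
\]
To bound what remains, put $Z_n(s)=n^{-1/2}\sum_{t\le n}(k_t-\bar k_t)(s/\sqrt n)$. Since $n\delta_n^2\ge1$,
\begin{equation}\label{ray}
\frac1{n\delta_n^2}\Big|\sum_{t=1}^n\int_0^{\delta_n}(k_t-\bar k_t)(s)\,ds\Big|
=\frac1{n\delta_n^2}\Big|\int_0^{\sqrt n\delta_n}Z_n(s)\,ds\Big|
\le2\int_0^\infty\frac{|Z_n(s)|}{1+s^2}\,ds .
\end{equation}
The right side no longer involves $\delta_n$. For fixed $s$, $Z_n(s)$ is a sum of martingale differences, and $\E_{t-1}k_t(s)^2=4Y_t^2|G_t(sY_t)-G_t(0)|$. So \eqref{cdf} gives
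\[
\E Z_n(s)^2\le C\,\E\big[D_0^2\min(1,sD_0/\sqrt n)\big].
\]
This is bounded uniformly in $(n,s)$ and tends to $0$ for each $s$. By dominated convergence, the expectation of the right side of \eqref{ray} tends to $0$. This proves \eqref{kink}. Summing \eqref{split} at $h_n=v_n/\sqrt n$ and using \eqref{smooth} and \eqref{kink}, we obtain \eqref{quad}.

\medskip
\noindent{\bf 3/ The score.} We have $|\wh\xi_t|\le C(1+|\zeta_t|)D_t\in L^2$, and $\wh\xi_t\to\xi_t$ a.s.\ as $m\to\infty$. The convergence therefore holds in $L^2$, at a rate that does not depend on $t$. As $\E_{t-1}\xi_t=0$, orthogonality of martingale differences gives
\[
\E\Big|S_n-b_n-\frac1{\sqrt n}\sum_{t=1}^n\xi_t\Big|^2\le\frac1n\sum_{t=1}^n\E|\wh\xi_t-\xi_t|^2\longrightarrow0,
\]
which is \eqref{score}. Moreover, \eqref{res} and $G(0)=1/2$ give
\[
\big|\E_{t-1}|\wh\zeta_t|-1\big|\le\E_{t-1}|\wh\zeta_t-\zeta_t|\le C\eta_t,\qquad
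\big|\E_{t-1}\sgn\wh\zeta_t\big|=|1-2G(e_t)|\le C\eta_t .
\]
Thus $|\E_{t-1}\wh\xi_t|\le CD_t\eta_t$, and \eqref{bias} follows from the Cauchy--Schwarz inequality.

\medskip
\noindent{\bf 4/ Conclusion.} We return to the unmodified contrast. By symmetry $\E[(|\zeta_0|-1)\sgn\zeta_0]=0$, so the martingale central limit theorem gives
\begin{equation}\label{mclt}
\frac1{\sqrt n}\sum_{t=1}^n\xi_t\xrightarrow{\ \mathcal D\ }\mathcal N_d\big(0,(\sigma_\zeta^2-1)\Gamma_M+\Gamma_F\big).
\end{equation}
Let $\wh v_n=\sqrt n(\wh\theta_n-\theta_0)$ and $v_n^*=J^{-1}S_n$. Both are $o_P(\sqrt n)$: the first by Theorem \ref{SC}, the second by \eqref{score}, \eqref{mclt} and \eqref{bias}, since $\ell>1$. In particular $\theta_0+v_n^*/\sqrt n\in\Theta$ with probability tending to one. On that event, \eqref{quad} at these two points gives
\[
0\le W_n(\wh v_n)-W_n(v_n^*)=-\tfrac12(\wh v_n-v_n^*)'J(\wh v_n-v_n^*)+o_P\big(1+|v_n^*|^2+|\wh v_n-v_n^*|^2\big).
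\]
The matrix $J$ is nonnegative and invertible, hence positive definite. It follows that $\wh v_n-v_n^*=o_P(1+|v_n^*|)$. With \eqref{score} and \eqref{mclt}, this is \eqref{rep}.

If $b_n\to0$ in probability, \eqref{clt} follows from \eqref{rep} and \eqref{mclt}. By \eqref{bias} this is the case for $\ell>3/2$, because then $n^{-1/2}\sum_{t\le n}t^{1-\ell}\to0$.
\end{proof}

\end{document}
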